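# Learning with Few Rounds of Adaptivity: Sharp Rates for Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data collected in $K$ rounds, each planned after seeing the earlier ones. With one round, uniform convergence is governed by the VC dimension. With unlimited rounds, it is governed by the Littlestone dimension. We determine the rate for every $K$ and every nontrivial binary class, up to universal constants. On $n$ points it is $\min\{1,\sqrt{D_K/n}\}$, where $D_K$ is the number of points that the class can shatter in $K$ rounds. The same dimension gives the minimax regret against arbitrary labels when the instance distribution is unknown and changes fewer than $K$ times. When the process may move freely among $K$ adaptively chosen distributions, we prove regret $O(\sqrt{nKd})$ for VC dimension $d$. This closes the logarithmic gap left by Wu, Grama and Szpankowski (2023a).

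**Keywords:** Uniform Convergence, Adaptive Data Collection, Littlestone Dimension, Online Learning

## 1 Introduction

Many data sets are gathered in a small number of stages. A trial revises its enrollment after each cohort, a deployed model is retrained periodically, and the members of a network respond to what they observed in the previous period. Observations within a stage can be close to independent, while each stage depends strongly on those before it. Such data need not be stationary or mixing. Their useful property is that the collector adapts only a few times.

Formally, points $X_1,\dots,X_n$ are drawn from laws $P_1,\dots,P_n$ that are chosen in $K$ adaptive rounds. For a class $\mathcal H$ of binary functions, we ask how large

$$\sup_{h\in\mathcal H}\Big|\sum_{i=1}^n\big(h(X_i)-P_ih\big)\Big|$$

can be. We also ask what regret is achievable when the points carry arbitrary labels and the learner is not told the laws.

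Both extremes of the first question are understood. The order is $\sqrt{nd}$ for one round, where $d$ is the VC dimension. It is $\sqrt{n\operatorname{Lit}(\mathcal H)}$ for full adaptivity, where $\operatorname{Lit}$ is the Littlestone dimension. Applying the first result in each round gives $\sqrt{nKd}$. Neither bound is sharp in between: two classes can have the same VC and Littlestone dimensions while their rates differ by a factor of order $\sqrt d$.

We introduce the *round dimension* $D_K(\mathcal H)$ and prove three results.

- The worst-case deviation has order $\min\{n,\sqrt{nD_K}\}$ for every nontrivial class. This remains true if the collector can return to earlier laws at any time (Theorems 8 and 11).
- The minimax regret has the same order when the unknown law changes fewer than $K$ times (Theorems 10 and 11).
- With arbitrary switching among $K$ unknown laws, the regret is $O(\sqrt{nKd})$. This is optimal over classes of VC dimension $d$. The previous bound was $O(\sqrt{nKd\log n})$.

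There are two main obstacles. **(1)** A round should be charged only for the dimension it uses up, and this amount depends on the labels. We prove a one-inclusion theorem in which each labeling has its own budget, and the budgets telescope across rounds. **(2)** Counting labelings loses a logarithm, and ordinary chaining does not apply because later points depend on earlier outcomes. We chain over predictors trained on random subsamples, and the same budgets control both their descriptions and their errors.

## 2 Related Works

The first relevant line of work concerns uniform laws of large numbers. The independent case goes back to Vapnik and Chervonenkis (1971) and Dudley (1978). Rakhlin et al. (2015) developed the martingale theory, and Alon et al. (2021) obtained the sharp dependence on the Littlestone dimension; see also Shao and Tao (2026). Building sequential covers from random subsamples and chaining over them is an idea of Alon et al. Our argument needs a different predictor, since a single batch can already have large Littlestone dimension. We also use conditional symmetrization, which appears step by step in Rakhlin et al. (2011) and for conditionally independent batches in He (2021). To our knowledge, no rate that is sharp for each class was known for intermediate $K$.

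The second line concerns stochastic instances with adversarial labels. Lazaric and Munos (2009) proved regret $O(\sqrt{nd\log n})$ for one unknown law. The closest work is Wu et al. (2023a). They introduced processes with at most $K$ distinct conditional laws and proved regret $O(\sqrt{nKd\log n})$, tight in the worst case up to $\sqrt{\log n}$. Our bound for these processes shares their approach of separating the draws by source. Our bound for consecutive segments extends the permutation argument of Wu et al. (2023b); a related argument appears in Aden-Ali et al. (2023). Smoothed analysis (Haghtalab et al., 2021) restricts which laws may be used, whereas we restrict only how many.

The third line supplies combinatorial and algorithmic tools. Trees whose nodes carry several points occur in the study of op-rank (Chase and Freitag, 2022) and as VCL trees (Bousquet et al., 2021). Their node sizes are prescribed, while ours vary along the tree. Lemma 4 extends the edge-density induction of Haussler et al. (1994). Experts indexed by their mistakes come from Ben-David et al. (2009). We aggregate them with the Prod update (Cesa-Bianchi et al., 2007), arranged across scales as in Gaillard and Gerchinovitz (2015) and clipped as in Cutkosky (2020). The passage from regret to tail bounds follows Rakhlin and Sridharan (2017).

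## 3 Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathbb X}$ have VC dimension $1\le d<\infty$. We take $\mathbb X$ countable to avoid questions of measurability. The symbols $C$ and $\kappa$ denote positive universal constants whose values may change. We write $Ph=\mathbb E_{X\sim P}h(X)$.

### 3.1 Adaptive Processes

A *process* is a random sequence $(P_1,X_1,\dots,P_n,X_n)$ in which $X_i$ has conditional law $P_i$ given all preceding entries. This covers conditional laws with respect to any filtration.

**Definition 1.** A process is

- *$K$-batch* if $[n]$ has a fixed partition into at most $K$ intervals such that, in each interval, all laws are chosen first and the points are then drawn independently;
- *$K$-segment* if $P_i\ne P_{i-1}$ for at most $K-1$ indices, almost surely;
- *$K$-source* if $|\{P_1,\dots,P_n\}|\le K$ almost surely.

Laws within a batch may differ. Every $K$-segment process is $K$-source. The $K$-source processes include those of Wu et al. (2023a). Both the sources and the order of their use may depend on the data.

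### 3.2 Stack Representation

We use the stack construction familiar from bandits (Lattimore and Szepesvári, 2020). Number the sources, or the segments, in order of first appearance, and call their laws $Q_1,\dots,Q_K$. Set any unused $Q_k$ to a fixed law.

Take independent uniform variables $\omega=(\omega_i)$ and $(U_{k,j})$. Generate $P_i$ from its conditional distribution using $\omega_i$. Generate $X_{k,j}$ from $Q_k$ using $U_{k,j}$, and let the $j$th draw from source or segment $k$ be $X_{k,j}$. Each step reads a fresh variable, so the process has the correct law. We call $(X_{k,j})_{j\ge1}$ *stack $k$*. The construction has two properties.

- **(S1)** $Q_k$ is determined by $\omega$ and stacks $1,\dots,k-1$. Given these, stack $k$ is i.i.d. with law $Q_k$.
- **(S2)** Given the process, each unread entry of stack $k$ has law $Q_k$.

### 3.3 Learning Theory

The *uniform deviation* of a process is

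$$Z=\sup_{h\in\mathcal H}\Big|\sum_{i=1}^n\big(h(X_i)-P_ih\big)\Big|.$$

In online prediction, the learner sees $X_i$, outputs $g_i\in[0,1]$, and then sees a label $y_i\in[0,1]$. It knows $\mathcal H$, $n$ and $K$, but neither the laws nor the times at which they change. Its *regret* is

$$\operatorname{Reg}=\mathbb E\sup_{y\in[0,1]^n}\Big[\sum_{i=1}^n|g_i-y_i|-\min_{h\in\mathcal H}\sum_{i=1}^n|h(X_i)-y_i|\Big].$$

The supremum is inside the expectation, so labels may depend even on future points.

## 4 Combinatorial Dimensions

This section defines the round dimension and derives a deterministic regret inequality from it. All proofs are in the appendices.

### 4.1 Round Dimension

For $V\subseteq\mathcal H$, a finite set or list of points $S$, and a labeling $y$ of $S$, let $V_{S,y}$ be the set of members of $V$ that agree with $y$.

**Definition 2 (Round dimension).** Set $D_r(\emptyset)=-\infty$. For nonempty $V$, set $D_0(V)=0$ and

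$$D_r(V)=\max_{S\subseteq\mathbb X\text{ finite}}\Big(|S|+\min_{y\in\{0,1\}^S}D_{r-1}(V_{S,y})\Big).$$

We abbreviate $D_K=D_K(\mathcal H)$.

This is the value of a game with $K$ rounds. In each round one player names a set shattered by the remaining hypotheses, and the other labels it. The first player earns the total number of points named. The Littlestone dimension is the value with one point per round and no limit on the rounds.

**Lemma 3.**

(a) $D_r(V)$ is nondecreasing in $r$ and in $V$. Also $D_1=d$ and $D_{r+t}\le D_r+D_t$.

(b) $\min\{K,\operatorname{Lit}(\mathcal H)\}\le D_K\le\min\{Kd,\operatorname{Lit}(\mathcal H)\}$. In particular, $D_K<K$ implies $D_K=\operatorname{Lit}(\mathcal H)$.

(c) Let $\mathcal H$ be the product of $d$ threshold classes on disjoint chains, where chain $j$ has $2^{a_j}-1$ points and $1\le a_j\le\infty$. For $a_j=\infty$, take the chain to be $\mathbb Q$. Then $D_K=\sum_j\min\{K,a_j\}$.

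**Remark.** The choices $a=(\infty,\dots,\infty)$ and $a=(\infty,1,\dots,1)$ both give VC dimension $d$ and infinite Littlestone dimension. Their round dimensions are $Kd$ and $K+d-1$.

### 4.2 VC Combinatorics

For a finite set $S$, call $c:\{0,1\}^S\to\{0,1,2,\dots,\infty\}$ *graded* if, for every integer $j\ge0$, the set $\{y:c(y)\le j\}$ shatters no set of more than $j$ coordinates.

**Lemma 4 (Graded orientation).** If $c$ is graded, the edges of the cube $\{0,1\}^S$ can be oriented so that every $y$ has out-degree at most $c(y)$.

For nonempty $V$, an integer $r\ge1$ and a list $x=(x_i)_{i\in S}$, define the *cost* of a labeling by

$$c_{V,r,x}(y)=D_r(V)-D_{r-1}(V_{x,y}).\tag{1}$$

Costs are nonnegative, and deleting labeled points cannot increase them. A labeling has finite cost exactly when a member of $V$ realizes it.

**Lemma 5 (Encoding and prediction).** Fix $V$ and $r$.

(a) For each list $x$ there is a bijection $\varphi$ from $\{0,1\}^S$ to the subsets of $S$ such that $|\varphi(y)|\le c_{V,r,x}(y)$.

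(b) There is a rule $\operatorname{Pred}_{V,r}(T,x')\in\{0,1\}$ that depends only on the test point $x'$ and on the set of labeled examples in $T$, and that satisfies, for every labeled list,

$$\#\big\{i:\operatorname{Pred}_{V,r}\big((x_j,y_j)_{j\ne i},x_i\big)\ne y_i\big\}\le c_{V,r,x}(y).$$

### 4.3 Chaining

At step $i$, a *forecaster* receives some side information, outputs $g_i\in[0,1]$, and then observes $\xi_i\in[-1,1]$. An *expert* outputs a bit $f_i$ from the side information received so far.

For $1\le L\le n$, let $\mathcal S$ be the set of powers of two in $[2,n/L]$. For $s\in\mathcal S$, let $I_s\subseteq[n]$ contain each index independently with probability $sL/n$.

**Lemma 6 (Chaining).** Suppose an expert $f^{I,A,A'}$ is given for all $I\subseteq[n]$ and $A,A'\subseteq I$. Then there is a deterministic forecaster with the following property.

Fix the side information and a target $Y\in\{0,1\}^n$. Suppose that for each $I$ we can select an expert $f^I=f^{I,A,A'}$ and a number $M(I)$ such that:

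1. $|A|+|A'|\le M(I)$, and $f^I_i\ne Y_i$ for at most $M(I)$ indices $i\in I$;
2. $f^I_i$ depends on $I$ only through $I\setminus\{i\}$.

Then for every $\xi\in[-1,1]^n$,

$$\sum_{i=1}^n\xi_i(Y_i-g_i)\le C\sqrt{nL}\,\Big(1+\sum_{s\in\mathcal S}\frac{\log s}{\sqrt s}\cdot\frac{\mathbb E M(I_s)}{L}\Big).$$

The selection is used only in the analysis, so it may depend on information the forecaster never receives. The costs (1) telescope across rounds, which lets us take $M(I)=L=D_K$ in the next result.

**Theorem 7 (Announced batches).** Suppose $x_1,\dots,x_n$ arrive in at most $K$ consecutive batches, and all points of a batch are shown when it begins. There is a deterministic forecaster such that, for all points, all $\xi\in[-1,1]^n$ and all $h\in\mathcal H$,

$$\sum_{i=1}^n\xi_i\big(h(x_i)-g_i\big)\le C\sqrt{nD_K}.$$

## 5 Consistency Guarantees

### 5.1 Uniform Convergence and Empirical Risk Minimization

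**Theorem 8 (Uniform law).** Every $K$-batch or $K$-source process satisfies $\mathbb EZ\le C\sqrt{nD_K}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$Z\le C\sqrt{n\big(D_K+\log(1/\delta)\big)}.$$

The cases $K=1$ and $K=n$ recover the optimal VC and Littlestone rates.

**Corollary 9 (ERM).** For a $K$-batch or $K$-source process on $\mathbb X\times\{0,1\}$, let $R(h)=\frac1n\sum_iP_i\{(x,y):h(x)\ne y\}$. With probability at least $1-\delta$, every empirical risk minimizer $\hat h$ satisfies

$$R(\hat h)\le\inf_{h\in\mathcal H}R(h)+C\sqrt{\frac{D_K+\log(1/\delta)}n}.$$

### 5.2 Regret with Unknown Laws

Theorem 7 lets the forecaster see each batch in advance. The next theorem needs no such preview.

**Theorem 10 (Regret).** For all $\mathcal H$, $n$ and $K$:

(a) there is a learner with $\operatorname{Reg}\le C\sqrt{nD_K}$ on every $K$-segment process;

(b) there is a learner with $\operatorname{Reg}\le C\sqrt{nKd}$ on every $K$-source process.

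### 5.3 Matching Lower Bounds

**Theorem 11.** Let $\rho=\min\{n,\sqrt{nD_K}\}$.

(a) If $\mathcal H$ contains a nonconstant function, some process that is both $K$-batch and $K$-segment has $\mathbb EZ\ge\kappa\rho$. When $K$ divides $n$, its batches can be taken of equal size.

(b) For every learner, some $K$-segment process with deterministic laws has $\operatorname{Reg}\ge\kappa\rho$.

Since $Z$ and $\operatorname{Reg}$ never exceed $n$, the expectation bound in Theorem 8 and the bound in Theorem 10(a) are sharp class by class. The exception in (a) is necessary, because constant functions have zero deviation. By Lemma 3(c), Theorem 10(b) is sharp over classes of VC dimension $d$.

**Remark.** For $K$ batches of size $N$, the worst-case value of $\mathbb EZ/n$ has order $\min\{1,\sqrt{D_K/(KN)}\}$. For the two classes following Lemma 3, the square root equals $\sqrt{d/N}$ and has order $\sqrt{(1+d/K)/N}$, respectively. Further batches never improve the order for the first class. They improve it for the second until $K$ is about $d$.

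## 6 Open Problems and Future Work

1. For a fixed class and general $K$-source processes, we place the minimax regret between the orders $\min\{n,\sqrt{nD_K}\}$ and $\sqrt{nKd}$. We do not know whether the lower bound is always attained.
2. A scale-sensitive round dimension may give corresponding rates for real-valued classes.
3. Our forecasters maintain exponentially many experts. It is open whether an ERM oracle suffices for an efficient learner with the same rates.

## 7 Conclusions

The round dimension determines the cost of $K$ rounds of adaptivity for each binary class. It gives the order of the uniform deviation for batches, segments and interleaved sources, and the minimax regret for segments. The same chaining argument gives the optimal worst-case regret for interleaved sources.

## Appendix A. Proof of Lemma 3

(a) Taking $S=\emptyset$ gives monotonicity in $r$, and induction gives monotonicity in $V$. Only shattered sets contribute to the maximum, so $D_1=d$. The inequality $D_{r+t}(V)\le D_r(V)+D_t(\mathcal H)$ holds for $r=0$ by monotonicity. The recursion carries it from $r$ to $r+1$.

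(b) Subadditivity gives $D_K\le Kd$. Querying a shattered set one point at a time shows that

$$|S|+\min_y\operatorname{Lit}(V_{S,y})\le\operatorname{Lit}(V).$$

Induction then gives $D_K\le\operatorname{Lit}(\mathcal H)$. For the lower bound, follow a Littlestone tree with one point per round.

(c) Parallel binary search gives the lower bound. For the upper bound, we show by induction that a product of threshold families of sizes $N_j$ has

$$D_r\le\sum_j\min\{r,\lfloor\log_2N_j\rfloor\}.$$

A shattered set has at most one point in each chain. Label each such point so that at most half of its family survives; if the family is infinite, use either label. On passing to $r-1$, each queried chain's term drops by at least one, and no other term grows. ∎

## Appendix B. Proof of Lemma 4

Let $e(W)$ be the number of cube edges with both ends in $W$. We first show, by induction on $|S|$, that

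$$e(W)\le\sum_{y\in W}c(y)\qquad\text{for }W=\{c<\infty\}.\tag{2}$$

The case $S=\emptyset$ is immediate. Otherwise fix $i\in S$. For $z\in\{0,1\}^{S\setminus\{i\}}$, let $z0$ and $z1$ be its extensions, and put

$$c^-(z)=\min\{c(z0),c(z1)\},\qquad c^+(z)=\max\{c(z0),c(z1)\}-1.$$

The sublevel sets of $c^-$ are projections of those of $c$, so $c^-$ is graded. We have $c^+\ge0$ because $\{c\le0\}$ does not shatter $\{i\}$. If $\{c^+\le j\}$ shatters $S'$, then $\{c\le j+1\}$ shatters $S'\cup\{i\}$. Hence $c^+$ is graded too.

Let $W^\pm=\{c^\pm<\infty\}$. The set $W$ has $|W^+|$ edges in direction $i$. Every other edge projects to an edge of $W^-$, and an edge with two preimages lies in $W^+$. Thus

$$e(W)\le e(W^-)+e(W^+)+|W^+|\le\sum_{W^-}c^-+\sum_{W^+}(c^++1)=\sum_Wc.$$

Setting $c=\infty$ outside a given set keeps it graded. The inequality in (2) therefore holds for every vertex set $W$.

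Now assign edges to their endpoints, giving $y$ capacity $c(y)$. A set of edges with endpoint set $W$ has size at most $e(W)\le\sum_Wc$. By Hall's theorem, an assignment respecting the capacities exists. Orient each edge away from its assigned endpoint. ∎

## Appendix C. Proof of Lemma 5

We first check that $c=c_{V,r,x}$ is graded. Suppose $\{c\le j\}$ shatters $S'\subseteq S$. The points indexed by $S'$ are then distinct. Each labeling of them extends to one of cost at most $j$, so it leaves a subclass whose $D_{r-1}$ is at least $D_r(V)-j$. Definition 2 gives $D_r(V)\ge|S'|+D_r(V)-j$, and so $|S'|\le j$.

(a) By the lemma of Sauer (1972), $|\{c\le j\}|\le\sum_{q\le j}\binom{|S|}q$. Order the labelings by cost and the subsets by size, and match the two orders.

(b) For each finite set of distinct points, fix an orientation from Lemma 4. If $T$ is contradictory, predict $0$. Otherwise, if $x'$ occurs in $T$, copy its label. In the remaining case, the two extensions of $T$ to $x'$ form a cube edge, and we predict the label of $x'$ at its head.

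Consider a labeled list of finite cost. Leaving out a repeated point causes no error. Leaving out any other point causes an error exactly when the corresponding edge points away from the true labeling. There are at most $c(y)$ such edges. ∎

## Appendix D. Proof of Lemma 6

First fix all the sets $I_s$. At scale $s$, give the expert $f^{I_s,A,A'}$ the weight

$$s^{-|A|-|A'|}(1+1/s)^{-2|I_s|}.$$

These weights sum to one. Write $f^{(s)}$ for the selected expert, $b_s$ for the negative logarithm of its weight, and $e_s=\|Y-f^{(s)}\|_1$. Add a scale $s=1$ containing only the zero expert, so that $b_1=0$ and $e_1\le n$.

**One scale.** For $s\in\mathcal S$, set $\lambda_s=\frac12\sqrt{sL/n}\le\frac12$. Consider the differences $v=f-f'$ between experts at scales $s$ and $s/2$, starting from the product weights. At step $i$, let $u_i^{(s)}$ be the weighted mean of $v_i$. On receiving feedback $\eta_i\in[-1,1]$, multiply each weight by $1+\lambda_s\eta_iv_i$.

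The logarithm of the final total weight is

$$\sum_i\log\big(1+\lambda_s\eta_iu_i^{(s)}\big)\le\lambda_s\sum_i\eta_iu_i^{(s)}.$$

The total weight is at least that of the selected pair. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we obtain

$$\sum_i\eta_i\big(f_i^{(s)}-f_i^{(s/2)}-u_i^{(s)}\big)\le\frac{b_s+b_{s/2}}{\lambda_s}+\lambda_s(e_s+e_{s/2}).\tag{3}$$

**Combining scales.** Let $u_i=\sum_{s\in\mathcal S}u_i^{(s)}$, and let $g_i$ be its projection onto $[0,1]$. Use the feedback $\eta_i=0$ if $\xi_i(u_i-g_i)>0$, and $\eta_i=\xi_i$ otherwise. Then

$$\xi_i(Y_i-g_i)\le\eta_i(Y_i-u_i).$$

Indeed, in the first case the left side is nonpositive. In the second, the left side minus the right side equals $\xi_i(u_i-g_i)\le0$.

Let $s_*$ be the largest scale, so $s_*>n/(2L)$. Summing (3) bounds $\sum_i\xi_i(Y_i-g_i)$ by $e_{s_*}$ plus the sum of the right sides. Using $e_{s_*}\le\sqrt{2s_*L/n}\,e_{s_*}$ gives

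$$\sum_i\xi_i(Y_i-g_i)\le4\sqrt{nL}\,\Big(1+\sum_{s\in\mathcal S}\Big(\frac{b_s}{L\sqrt s}+\frac{\sqrt s\,e_s}{n}\Big)\Big).\tag{4}$$

**Averaging.** The final forecaster averages these predictions over the random sets $(I_s)$. The left side of (4) is affine in $g$, so we may take expectations on the right.

By condition 1, $\mathbb Eb_s\le\mathbb EM(I_s)\log s+2L$. By condition 2, an error at step $i$ is independent of the event $i\in I_s$. Hence

$$\frac{sL}n\,\mathbb Ee_s=\mathbb E\,\#\{i\in I_s:f_i^{(s)}\ne Y_i\}\le\mathbb EM(I_s).$$

Substitute both estimates into (4), and use $\log s\ge\log2$ and $\sum_{s\in\mathcal S}s^{-1/2}\le3$. ∎

## Appendix E. Proof of Theorem 7

Put $L=D_K$. The claim is trivial if $L>n$. Otherwise define $f^{I,A,A'}$ as follows, ignoring $A'$.

Start with $V_0=\mathcal H$. In batch $t$, let $S_t$ be the set of its indices that lie in $I$. Apply Lemma 5(a) to $V_{t-1}$, $r=K-t+1$ and the list $x_{S_t}$. Decode the labeling $y=\varphi^{-1}(A\cap S_t)$. At each step $i$ of the batch, output

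$$\operatorname{Pred}_{V_{t-1},K-t+1}\big((x_j,y_j)_{j\in S_t\setminus\{i\}},\,x_i\big).$$

Then set $V_t=(V_{t-1})_{x_{S_t},y}$. If this class is empty, output zero from then on.

Fix $h$ and let $Y_i=h(x_i)$. Select $A'=\emptyset$, and select $A$ batch by batch so that the decoded labels are those of $h$. Then $h\in V_t$ throughout. If there are $\tau\le K$ batches, their costs sum to

$$\sum_{t=1}^{\tau}\big(D_{K-t+1}(V_{t-1})-D_{K-t}(V_t)\big)=L-D_{K-\tau}(V_\tau)\le L.$$

By Lemma 5, this sum bounds both $|A|$ and the number of errors on $I$. The output at step $i$ is determined by the points, by $h$ and by $I\setminus\{i\}$. Lemma 6 therefore applies with $M(I)=L$, and its series is bounded by a universal constant. ∎

## Appendix F. Proof of Theorem 8 and Corollary 9

Let $C_0$ be the constant of Theorem 7, and put $L=D_K\ge1$.

**Batch processes.** Generate the process as follows. After choosing the laws of a batch, draw independent points $X_i^+,X_i^-\sim P_i$ and independent uniform signs $\varepsilon_i$. Set $X_i=X_i^{\varepsilon_i}$, and call $X_i'=X_i^{-\varepsilon_i}$ the ghost point. Choose later laws from their conditional distribution given the earlier laws and real points.

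Given the entire real process, $X_i'$ has law $P_i$. Let $Z^+$ denote $Z$ without the absolute value. For $\lambda>0$, Jensen's inequality gives

$$\mathbb Ee^{\lambda Z^+}\le\mathbb E\exp\Big(\lambda\sup_h\sum_i\varepsilon_i\big(h(X_i^+)-h(X_i^-)\big)\Big).$$

Apply Theorem 7 to $(X_i^+,\varepsilon_i)$ and to $(X_i^-,-\varepsilon_i)$, obtaining forecasts $g_i^+$ and $g_i^-$. The supremum is at most

$$2C_0\sqrt{nL}+\sum_i\varepsilon_i(g_i^+-g_i^-).$$

The forecasts use only earlier signs and the pairs in the current and earlier batches. The sum is therefore a martingale with increments in $[-1,1]$. Hoeffding's lemma, and the same argument for the negative deviation, yield

$$\mathbb Ee^{\lambda Z}\le2\exp\big(2C_0\lambda\sqrt{nL}+\lambda^2n/2\big).\tag{5}$$

**Source processes.** Every process is an $n$-batch process. If $L<K$, Lemma 3(b) gives $D_n\le\operatorname{Lit}(\mathcal H)=L$, so (5) holds. If $L>n$, the theorem is trivial. Assume now that $K\le L\le n$.

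In the stack representation, define for $\mathbf m=(m_1,\dots,m_K)$

$$Z(\mathbf m)=\sup_h\Big|\sum_k\sum_{j\le m_k}\big(h(X_{k,j})-Q_kh\big)\Big|.$$

Let $b=\lceil n/K\rceil$. Round the number of draws from each source up to a multiple of $b$, and call the resulting vector $\bar{\mathbf m}$. By (S2), the added terms have conditional mean zero for every $h$. Jensen's inequality gives $\mathbb Ee^{\lambda Z}\le\mathbb Ee^{\lambda Z(\bar{\mathbf m})}$.

Since $\sum_k\bar m_k/b\le2K$, the vector $\bar{\mathbf m}$ has at most $\binom{3K}K\le8^K$ possible values. Each has total size at most $2Kb\le4n$. By (S1), each fixed value defines a $K$-batch process. Summing (5) over these values gives

$$\mathbb Ee^{\lambda Z}\le2\cdot8^K\exp\big(4C_0\lambda\sqrt{nL}+2\lambda^2n\big).\tag{6}$$

Chernoff's bound applied to (5), or to (6) with $K\le L$, proves the tail estimate. Integrating the tail proves the bound on $\mathbb EZ$.

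**The corollary.** The loss class $\{(x,y)\mapsto\mathbf 1[h(x)\ne y]\}$ shatters a set exactly when its instances are distinct and shattered by $\mathcal H$. Fixing the losses on that set is equivalent to fixing the values of $h$. By induction, the two classes have the same round dimensions. The excess risk of an empirical risk minimizer is at most $2Z/n$, with $Z$ computed for the loss class. ∎

## Appendix G. Proof of Theorem 10

With $\xi_i=\operatorname{sign}(y_i-g_i)$, we have

$$|g_i-y_i|-|h(X_i)-y_i|\le\xi_i\big(h(X_i)-g_i\big).$$

Put $L=D_K$ for (a) and $L=Kd$ for (b). We may assume $L\le n$. If $D_K<K$, part (a) follows from Theorem 7 with $n$ batches of one point, because $D_n\le D_K$. We may therefore also assume $K\le L$.

### G.1 Reduction to a mistake bound

Consider a deterministic online classifier that predicts a point's label and is then updated with the label and a binary *mark*. In (a), a step is marked when its law differs from that of the preceding step. In (b), no step is marked. We will construct classifiers such that, on every process of the relevant type and of any length $m$,

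$$\mathbb E\max_{h\in\mathcal H}\#\{\text{mistakes with labels }h\}\le CL\big(1+(m/L)^{1/4}\big).\tag{7}$$

Assume (7). Let $f^{I,A,A'}$ output the classifier's prediction at every step, but update it only at steps $i\in I$. The label used in the update is the prediction, flipped if $i\in A$. The mark is $\mathbf 1[i\in A']$. This expert sees only the points.

Fix a realization of the process and a target $Y_i=h(X_i)$. Select $A'$ to be the marked steps of the subsequence indexed by $I$. Select $A$ to be the mistakes made on that subsequence with these marks and the labels of $h$. The resulting prediction at step $i$ depends on $I$ only through $I\cap[i-1]$.

Lemma 6 thus applies with $M(I)$ equal to $K$ plus the maximum, over $h$, of the number of mistakes on $I$. Its bound holds simultaneously for all $h$ and all labels.

For fixed $I$, the subsequence is again a process of the same type, by the tower property. By (7), concavity and $\mathbb E|I_s|=sL$, the expectation of $M(I_s)$ over the process and $I_s$ is at most $CLs^{1/4}$. The series $\sum s^{-1/4}\log s$ converges over powers of two, so $\operatorname{Reg}\le C\sqrt{nL}$. It remains to prove (7).

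### G.2 Segments

The classifier stores a counter $t$, a class $V$ and a labeled list $T$, initially $1$, $\mathcal H$ and the empty list. It predicts $\operatorname{Pred}_{V,K-t+1}(T,x)$. At a marked update it first restricts $V$ to agree with $T$, empties $T$, and increments $t$. Every update then appends the new example to $T$. If invalid inputs make $V$ empty or $t>K$, it predicts zero.

Use one stack for each segment. Fix lengths $m_1,\dots,m_K\ge0$ with sum $m$, and consider a labeling of these stack prefixes by a member of $\mathcal H$. Let $V_t$ be the class consistent with the first $t$ labeled prefixes, and put

$$c_t=D_{K-t+1}(V_{t-1})-D_{K-t}(V_t).$$

Then $\sum_tc_t=L$. Let $M_t$ count the $j\le m_t$ at which $\operatorname{Pred}_{V_{t-1},K-t+1}$ errs on $X_{t,j}$ when given the first $j-1$ labeled entries of stack $t$. For the actual segment lengths, the classifier makes at most $K+\sum_tM_t$ mistakes. The term $K$ covers the first step of each segment.

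Condition on $\omega$ and the earlier stacks, and fix the labels of the earlier prefixes. We claim that for each integer $c\ge0$,

$$\mathbb E\sum_{\substack{\text{labelings of prefix }t\\ \text{with cost }c}}2^{M_t}\le\binom{m_t+c}{c}^2.\tag{8}$$

To see this, condition also on the multiset of the $m_t$ points. By (S1), their order is uniform. By Lemma 5(a), the number of labelings of cost $c$ is at most $\sum_{q\le c}\binom{m_t}q\le\binom{m_t+c}c$.

Fix one such labeling of the points and reveal the order backwards. Given the positions after $j$, the point in position $j$ is uniform among the remaining $j$ points. Their labeling has cost at most $c$, so Lemma 5(b) bounds the conditional error probability by $c/j$. Errors at later positions are already determined, because the rule ignores order. Hence

$$\mathbb E\,2^{M_t}\le\prod_{j=1}^{m_t}\Big(1+\frac cj\Big)=\binom{m_t+c}c,$$

which proves (8).

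Now fix the vectors $(m_t)$ and $(c_t)$, and apply (8) for $t=K,\dots,1$. The expected sum of $2^{\sum_tM_t}$ over labelings with these costs is at most

$$\prod_t\binom{m_t+c_t}{c_t}^2\le\binom{m+L}L^2.$$

Since $K\le L$, there are at most $\binom{m+L}L$ length vectors and at most $4^L$ cost vectors. Summing over all of them and applying Jensen's inequality gives

$$\mathbb E\max_{\text{lengths},\,h}\ \sum_tM_t\le2L+3\log_2\binom{m+L}L\le2L+3L\log_2\big(e(1+m/L)\big).$$

This proves (7) for part (a).

### G.3 Sources

Here $L=Kd$. Before seeing the next point, the classifier chooses a member of $\mathcal H$ by a fixed rule. The choice is consistent with its past examples whenever possible. Let $F_i^h$ be its choice at step $i$ when the labels come from $h$.

**Comparison with ghost mistakes.** Give each source a stack of independent pairs of points. At step $i$, an independent sign selects the real point $X_i$ from the next pair, and the other point is the ghost $X_i'$. Condition on $\omega$ and all the uniform variables that generate the pairs. Only the signs remain random, and each stack is determined before its first sign is drawn.

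An *index* consists of lengths $m_k$ with sum $m$ and ranks $1\le r_k\le\binom{2m_k+d}d$. It labels the first $m_k$ pairs of stack $k$ with the $r_k$th pattern, in lexicographic order, that $\mathcal H$ induces on them. Any label left undefined is zero.

By Sauer's lemma, for every realization and every $h$, some index reproduces $h$ on all pairs used. The number of indices is at most

$$\binom{m+K}K\binom{2m+L}L\le\binom{2m+L}L^2.$$

Fix an index and run the classifier on the real points with its labels. Let $\alpha_i$ and $\alpha_i'$ be the errors of the current hypothesis on $X_i$ and $X_i'$. Given the earlier signs, $(\alpha_i,\alpha_i')$ is a uniformly random ordering of two known bits. Since $(e^{1/2}+e^{-3/2})/2<1$, the conditional expectation of $e^{(\alpha_i-3\alpha_i')/2}$ is at most one.

Multiply over the steps, sum over the indices, and apply Jensen's inequality. This gives

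$$\mathbb E\max_h\sum_i\Big(\mathbf 1[F_i^h(X_i)\ne h(X_i)]-3\cdot\mathbf 1[F_i^h(X_i')\ne h(X_i')]\Big)\le4\log\binom{2m+L}L.$$

Let $n_k$ be the number of draws from source $k$. Define

$$\Delta_k(j)=\sup\big\{Q_k(h\ne h'):h,h'\in\mathcal H\text{ agree on the first }j\text{ real points of source }k\big\}.$$

If step $i$ is draw $j+1$ from source $k$, consistency gives $P_i(F_i^h\ne h)\le\Delta_k(j)$. Average over the ghosts given the real process, using Jensen's inequality once more. The left side of (7) is then at most

$$4\log\binom{2m+L}L+3\,\mathbb E\sum_k\sum_{j=0}^{n_k-1}\Delta_k(j).\tag{9}$$

**Bounding the diameters.** The last term depends only on the real process. We evaluate it in the ordinary stack representation, where $\Delta_k(j)$ is defined for all $j$.

We use the $\epsilon$-net theorem (Blumer et al., 1989). For a set family with growth function $\Pi$ and $\epsilon j\ge8$, the probability that $j$ i.i.d. points miss some member of measure greater than $\epsilon$ is at most $2\Pi(2j)2^{-\epsilon j/2}$.

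For the sets $\{h\ne h'\}$ and $j\ge d$, Sauer's lemma gives $\Pi(2j)\le(2ej/d)^{2d}$. Put $j_q=d2^q$ for $q\ge0$. By (S1), for $u\ge8$,

$$\Pr\big(j_q\Delta_k(j_q)>u\big)\le2\cdot2^{2d(q+3)-u/2}.$$

Integration yields $\|j_q\Delta_k(j_q)\|_{L^2}\le Cd(q+1)$. Since $\Delta_k$ is nonincreasing,

$$\sum_{j=0}^{n_k-1}\Delta_k(j)\le d+\sum_{q\ge0}\mathbf 1[n_k>j_q]\,j_q\Delta_k(j_q).$$

The number of sources with $n_k>j_q$ is at most $\min\{K,m/j_q\}\le K(2^{-q}m/L)^{1/2}$. Cauchy–Schwarz, applied jointly over $k$ and the probability space, gives

$$\mathbb E\sum_k\sum_{j=0}^{n_k-1}\Delta_k(j)\le L+CL\sum_{q\ge0}(q+1)\big(2^{-q}m/L\big)^{1/4}\le CL\big(1+(m/L)^{1/4}\big).$$

Together with (9), this proves (7) for part (b). ∎

## Appendix H. Proof of Theorem 11

Let $W$ be a sum of independent centered variables bounded by one in absolute value, with total variance $v\ge1/8$. Then $\mathbb EW^4\le3v^2+v\le11v^2$, and Hölder's inequality gives

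$$\mathbb E|W|\ge\frac{v^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\sqrt{v/11}.\tag{10}$$

**The construction.** If $K>n$, replace $K$ by $n$. By Lemma 3, this leaves $\min\{n,D_K\}$ unchanged. Put

$$N=\lfloor n/K\rfloor,\qquad R=\lceil K/2\rceil,\qquad q=K-R+1,\qquad\ell=\min\{n,D_R\}.$$

Then $Nq\ge n/4$. Subadditivity gives $D_K\le2D_R$, so $\sqrt{n\ell}\ge\rho/\sqrt2$.

We maintain a class $V$, a number of rounds $r$ and a budget $b$, with $D_r(V)\ge b$. Initially these are $\mathcal H$, $R$ and $\ell$. While $b>0$, take a maximizing set $S$ in Definition 2, and cut it down to $b$ points if it is larger. Every labeling $z$ of $S$ then satisfies $D_{r-1}(V_{S,z})\ge b-|S|$. After choosing $z$ as described below, continue with $(V_{S,z},r-1,b-|S|)$. There are at most $R$ stages, and their set sizes sum to $\ell$.

A stage with set $S$ lasts $m=N\lceil q|S|/\ell\rceil$ steps. The ceilings sum to less than $q+R=K+1$, so the stages fit into $K$ batches of size $N$. For nonempty $S$ we have $m/|S|\ge n/(4\ell)$.

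Fix a point $x_0$. At each step of the stage, draw a symbol that equals $*$ with probability $1/2$ and is otherwise uniform on $S$. Output $x_0$ for $*$, and output the symbol itself otherwise. After the last stage, keep the last law for all remaining steps. This process is both $K$-batch and $K$-segment. Let $h$ be a fixed member of the final class. It agrees with all the chosen labelings.

The sums $W_x$ used below have variance at least $n/(16\ell)\ge1/16$. The proof of (10) applies to them with $19$ in place of $11$, so in both parts

$$\mathbb E\big[|W_x|\bigm|\text{earlier stages}\big]\ge\kappa\sqrt{n/\ell}.\tag{11}$$

**(a)** Let $W_x$ be the number of occurrences of the symbol $x\in S$ in its stage, minus its conditional mean. Its variance is at least $m/(4|S|)\ge n/(16\ell)$. Choose $z(x)=\mathbf 1[W_x>0]$.

In $\sum_i(h(X_i)-P_ih)$, the symbol $x$ contributes $\max\{W_x,0\}$, whose conditional mean is half that of $|W_x|$. The symbols $*$ contribute $h(x_0)$ times a martingale of variance at most $n/4$. Steps after the last stage contribute mean zero, because $h$ is already determined. By (11),

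$$\mathbb EZ\ge\kappa\sqrt{n\ell}-\sqrt n/2.$$

This proves the claim when $\ell$ exceeds a universal constant. Otherwise, sample i.i.d. and uniformly from two points on which some member of $\mathcal H$ takes different values. Then (10) gives $\mathbb EZ\ge\sqrt{n/44}$, which suffices.

**(b)** Draw independent uniform labels $y_i\in\{0,1\}$. Let $W_x$ be the sum of $2y_i-1$ over the occurrences of the symbol $x$ in its stage. Its variance is $m/(2|S|)\ge n/(8\ell)$. Choose $z(x)$ to be the majority label, breaking ties with a fair coin.

Every learner has expected loss $n/2$. On the occurrences of $x$, the loss of $h$ is half their number minus $|W_x|/2$. On every other step, its expected loss is $1/2$. By (11), the expected excess loss of the learner is at least $\kappa\sqrt{n\ell}$. Replacing the random labels by the supremum over all labels can only increase it.

Finally, given the earlier stages and the symbols of the current stage, $z$ is uniform on $\{0,1\}^S$. Conditioning on the whole sequence of labelings $z$ therefore leaves the points independent, with deterministic laws that form at most $K$ segments. The law of $(X_i)$ is a mixture of such processes, so one of them has $\operatorname{Reg}\ge\kappa\sqrt{n\ell}$. ∎
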